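# Large Deviations for Stochastic Approximation with Degenerate Noise and Discontinuous Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner's large deviations theorem for the Robbins–Monro and Kiefer–Wolfowitz algorithms with additive i.i.d. Gaussian noise requires Lipschitz dynamics. We prove matching upper and lower bounds which allow discontinuous dynamics and a singular noise covariance at the same time. The drift of the noisy coordinates can be any function of linear growth which is a locally uniform limit of functions definable in an o-minimal structure (semialgebraic functions, for example). It can also be discontinuous in noiseless coordinates, provided that the drift of those coordinates is a surjective linear function of the noisy ones. This is the situation in momentum methods for nonsmooth objectives. No transversality, monotonicity or stability condition is put on the discontinuities.

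The rate is the integral of a Lagrangian which is defined by a limit and has the classical value at continuity points. Escape time exponents follow when the noise controls all coordinates and the domain is the interior of its closure. An example shows that the two algorithms can have different Lagrangians, which never happens for Lipschitz dynamics.

## 1. Introduction

We consider the stochastic approximation algorithms

$$X_{n+1}=X_n+a_nb(X_n)+a_n\xi_n,\qquad a_n=(n+1)^{-\rho},\tag{1.1}$$

$$X_{n+1}=X_n+a_nb(X_n)+a_n\xi_n/c_n,\qquad c_n=(n+1)^{-\gamma}.\tag{1.2}$$

Here $0<\rho\le1$, $0<\gamma<\rho/2$, and the $\xi_n$ are independent $N(0,R)$ vectors with $R\ne0$. For (1.1), put $\gamma=0$ and $c_n=1$. Let $x^n(\cdot)$ be the piecewise linear interpolation of $X_n,X_{n+1},\dots$ with intervals $a_n,a_{n+1},\dots$, and let $P_x$ be the law when $X_n=x$. Define

$$\lambda_n=a_n/c_n^2,\qquad h(s)=1\quad(\rho<1),\qquad h(s)=e^{-(1-2\gamma)s}\quad(\rho=1).$$

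Kushner [1, Theorem 3] proved a large deviation principle for $x^n(\cdot)$ when $b$ is Lipschitz. That hypothesis fails for the momentum method

$$b(x_1,x_2)=(x_2,\,-x_2-\nabla f(x_1))\tag{1.3}$$

whenever $f$ has a kink. The noise in (1.3) enters through the gradient, so it acts on $x_2$ only. The discontinuities are in $x_1$, where there is no noise, and they can lie on surfaces which cross, touch or form cusps.

To describe our assumptions, fix an o-minimal structure on the real field (see Section 3). Let $\mathcal B$ be the class of definable vector valued functions with finitely many values. Call a function *tame* if on each ball it is a uniform limit of members of $\mathcal B$. Continuous functions are tame. So are locally bounded definable functions $g$, and the functions $F(y,g(y))$ with $F$ continuous. This includes definable subgradient selections for the usual neural network losses [17].

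Write $x=(x_0,x_1,x_2)$ and $b=(b_0,b_1,b_2)$. Either or both of $x_0,x_1$ can be absent.

**(A1.1)** $R=\operatorname{diag}(0,0,I)$, $b_0$ is locally Lipschitz, $b_1(x)=Hx_2$ with $H$ of full row rank, and $|b(x)|\le C(1+|x|)$.

**(A1.2)** For each $x_0$, the function $b_2(x_0,\cdot)$ of $(x_1,x_2)$ is tame. It depends continuously on $x_0$, in the topology of uniform convergence on bounded sets.

Our main result, Theorem 8, is that under these assumptions $x^n(\cdot)$ satisfies the large deviation principle with normalization $\lambda_n$ and rate

$$S(T,\phi)=\int_0^T h(s)^{-1}L(\phi(s),\dot\phi_2(s))\,ds.\tag{1.4}$$

The rate is infinite unless $\phi$ is absolutely continuous with $\dot\phi_0=b_0(\phi)$ and $\dot\phi_1=H\phi_2$. The Lagrangian $L$ does not depend on $\rho$, or on the value of $\gamma>0$. It equals $|v-b_2(x)|^2/2$ wherever $b_2$ is continuous.

After a linear change of coordinates, every Lipschitz $b$ satisfies the assumptions with $x_1$ absent. Thus Theorem 8 contains Kushner's theorem. (His normalizing sequence is asymptotic to $\lambda_n\int_0^Th$.) It also covers (1.3) whenever the chosen version of $\nabla f$ is tame and has linear growth.

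On the discontinuity set, $L$ is given by a limit, and we do not have a closed form in general. There it can depend on which algorithm is used. For a momentum method resting on a ridge of slope $\kappa$, it is $\kappa^2/2$ for (1.2), while for (1.1) it tends to zero as $\kappa\to\infty$.

Section 2 reviews earlier work. Section 3 collects the background and the basic estimates. Section 4 proves a deterministic shortest path theorem, which is the main tool. The large deviation principle is proved in Section 5 and applied to escape times in Section 6. Section 7 concerns the values of $L$.

## 2. Known Large Deviations Results

For continuous dynamics, Dupuis and Kushner [2] extended [1] to more general gains and noise. Hult, Lindhe, Nyquist and Wu [4] allow state dependent Markov noise, with an update function which is Lipschitz in the state. Their noise is more general than ours. For discontinuous dynamics, general upper bounds appear in [3] and [5], but such bounds need not be sharp.

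Matching bounds are known for a discontinuity across one hyperplane. See Dupuis and Ellis [6] for random walks, and Chiang and Sheu [7], Boué, Dupuis and Ellis [8], and Imbert and Nguyen [9] for nondegenerate diffusions. A particular drift with jumps on the coordinate hyperplanes is treated in [12]. The results closest to ours in spirit are those of Dupuis and Ellis [10] and Ignatiouk-Robert [11], for lattice processes which are homogeneous on the faces of an orthant. The local rate in [10] is also defined by a limit, obtained from subadditivity.

These lower bounds use the fact that the process can move a short distance in any relevant direction at a cost proportional to the distance. That is false for (1.3). Subadditivity also needs a translation invariance which curved and singular discontinuity sets do not have. We know of no published large deviation principle which covers (1.3) for a general semialgebraic $f$.

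In place of subadditivity, we show that the transition costs are uniformly close to definable functions of the noise level. Such functions have limits at zero. The idea of approximating a geodesic distance by a definable function, within a factor close to one, is due to Kurdyka and Orro [13], who treated the inner Euclidean distance of a subanalytic set. Section 4 uses a different argument, since our costs are discontinuous, live on a noncommutative group, and depend on a time grid. The group is the standard one for Kolmogorov operators [14]. The change of measure in Lemma 2(b) is the usual device for Harnack inequalities; see [15].

## 3. Background and Basic Estimates

Until Theorem 8, $x_0$ is absent and $y=(x_1,x_2)$. We scale $x_1$ so that $\|H\|\le1$. The letters $C,c$ denote positive constants which can change from line to line.

**Definable sets.** An o-minimal structure is a class of subsets of the spaces $\mathbb R^m$, called definable, with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. A function is definable if its graph is, and a definable family is the family of fibres of a definable set. We use these facts from [16, Chapters 1, 3 and 4].

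- **(D1)** Anything obtained from definable objects by finitely many logical operations and quantifiers over the reals is definable. This includes infima and closures.
- **(D2)** The members of a definable family have a bounded number of connected components.
- **(D3)** If $W\ne\emptyset$ is definable, then $\dim(\overline W\setminus W)<\dim W$, and the boundary of $W$ has empty interior. A definable set with empty interior has measure zero.
- **(D4)** A bounded definable function on $(0,\varepsilon_0)$ has a limit at $0$.

We also need one consequence.

- **(D5)** For a definable family of subsets of a fixed ball, each with empty interior, the volume of the $\eta$-neighborhood is $O(\eta)$ uniformly.

Indeed, by (D2) and Fubini's theorem, thickening by $\eta$ in one coordinate direction adds $O(\eta)$ to the volume. The thickened sets again form a definable family, so this can be repeated for each coordinate.

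**The group.** Let $\mathbb G$ be the space of points $z=(t,x_1,x_2)$, with product and dilations

$$zz'=(t+t',\ x_1+x_1'+t'Hx_2,\ x_2+x_2'),\qquad s\circ z=(st,s^2x_1,sx_2).$$

Write $t(z)$ for the time coordinate, and put

$$\pi z=(t,x_2),\quad|\pi z|=|t|+|x_2|,\quad\nu(z)=x_1-\tfrac12tHx_2,\quad[\pi z,\pi z']=\tfrac12(t'Hx_2-tHx_2').$$

Then

$$\pi(g_1\cdots g_m)=\sum_i\pi g_i,\qquad\nu(g_1\cdots g_m)=\sum_i\nu(g_i)+\sum_{i<j}[\pi g_i,\pi g_j].\tag{3.1}$$

Set $\|z\|=\max(|\pi z|,|\nu(z)|^{1/2})$ and $d(z,z')=\|z^{-1}z'\|$. By (3.1), $d$ is a left invariant metric. It is semialgebraic and homogeneous under dilations. Balls in $\mathbb G$ refer to $d$. Let $\exp e$ be the point with $\pi=e$ and $\nu=0$. Three facts follow from (3.1).

**(G1)** Each $z$ is a product of boundedly many elements $\exp e$ with $|e|\le C\|z\|$. To see this, note that the commutator of $\exp e$ and $\exp e'$ has $\pi=0$ and $\nu=2[e,e']$, and that $H$ is onto.

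**(G2)** $d(zg,z'g)\le d(z,z')+(d(z,z')\|g\|)^{1/2}$.

**(G3)** Suppose that two finite sequences in $\mathbb G$ have total norm $O(s)$, and that each term has norm $O(\delta s)$, where $\delta\le1$. Suppose that the two polygons formed by the partial sums of their $\pi$-components can be parametrized to stay within $O(\delta s)$ of each other. Then the two products are at distance $O(\sqrt\delta\,s)$.

For (G3), the value of $\nu$ at a product with polygon $p$ is $\int[p,dp]+O(\delta s^2)$. An integration by parts shows that the two integrals differ by $O(\delta s^2)$.

For $g=(\tau,x_1,x_2)$ with $\tau>0$, define

$$\mathcal E(g)=\frac{|x_2|^2}{2\tau}+\frac6{\tau^3}\,\nu(g)^{\mathsf T}(HH^{\mathsf T})^{-1}\nu(g),\qquad\mathcal E(z,z')=\mathcal E(z^{-1}z').$$

This is the least energy $\frac12\int_0^\tau|u|^2$ needed to steer $\dot x_1=Hx_2$, $\dot x_2=u$ from $0$ to $(x_1,x_2)$. Hence $\mathcal E(gg')\le\mathcal E(g)+\mathcal E(g')$. Also

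$$\|g\|\le C\big(\tau+\sqrt{\tau\mathcal E(g)}\big).\tag{3.2}$$

If $g_1,\dots,g_m$ have positive durations with sum $\tau$, and $\sum\|f_i\|\le\theta\tau$ with $\theta\le1/2$, then

$$\mathcal E(f_0g_1f_1\cdots g_mf_m)^{1/2}\le(1+C\theta)\Big(\sum\mathcal E(g_i)\Big)^{1/2}+C\theta\sqrt\tau.\tag{3.3}$$

Indeed, inserting the $f_i$ changes $\pi$ by at most $\theta\tau$. It changes $\nu$ by at most $C\theta\tau\sum|\pi g_i|$, and $\sum|\pi g_i|\le\tau+(2\tau\sum\mathcal E(g_i))^{1/2}$.

**Schemes.** A *scheme* consists of increasing times $t_k$, $k\in\mathbb Z$, unbounded in both directions, and noise levels $\varepsilon_k>0$. For a scheme we write $a_k=t_{k+1}-t_k$. With a drift $\beta$ and standard Gaussian $\xi_k$, it defines $Z_k=(t_k,Y_k)\in\mathbb G$ by

$$Z_{k+1}=Z_k\cdot\big(a_k,\ 0,\ a_k\beta(Z_k)+\sqrt{a_k\varepsilon_k}\,\xi_k\big).\tag{3.4}$$

A function of $y$ is regarded as a function on $\mathbb G$. Both algorithms have the form (3.4), with $\varepsilon_k=a_k/c_k^2$.

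For $\theta\le1/2$, an *$(\varepsilon,\theta)$-scheme* is one with $|\varepsilon_k/\varepsilon-1|\le\theta$ and

$$a_k=\varepsilon_k\quad\text{(type I, for (1.1))},\qquad\text{or}\qquad a_k\le\theta\varepsilon\quad\text{(type II, for (1.2))}.$$

The type is fixed throughout. If $t_k\le t(z)<t_{k+1}$, put $k(z)=k$ and $[z]=z\cdot(t_k-t(z),0,0)$. The *transition cost* is

$$J_\varepsilon(z,z')=-\varepsilon\log P\{d(Z_{k(z')},[z'])\le\varepsilon\mid Z_{k(z)}=[z]\}.$$

Left translations map schemes to schemes. Dilation by $1/\varepsilon$ produces a $(1,\theta)$-scheme with drift $z\mapsto\beta(\varepsilon\circ z)$, and it divides time, $d$, $\mathcal E$ and the cost by $\varepsilon$. We usually work in these units and write $J=J_1$.

**Lemma 1.** *Let $P,P'$ be the laws of finitely many steps of one scheme, with the same initial law and predictable drifts $f_k,f_k'$. Suppose that $\sum a_k|f_k-f_k'|^2/\varepsilon_k\le2e$ on every path. Then the laws are equivalent, and for each event $F$ of positive probability*

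$$\Big|\sqrt{-\log P(F)}-\sqrt{-\log P'(F)}\Big|\le\sqrt e.$$

*Proof.* For $q>1$, the Gaussian likelihood ratio satisfies $E'(dP/dP')^q\le\exp(q(q-1)e)$. Put $l=-\log P'(F)$. Hölder's inequality gives $-\log P(F)\ge l-l/q-(q-1)e$. If $l>e>0$, take $q=\sqrt{l/e}$. Then exchange $P$ and $P'$. Q.E.D.

**Lemma 2.** *Fix a bound on the drift. For each $\delta\in(0,1]$ there is a $\theta>0$ such that the following hold for all $(1,\theta)$-schemes, all Borel drifts with that bound, and all $z,z'$ with $\tau=t(z')-t(z)\ge1/\theta$.*

*(a) Each of $J(z,z')$ and $\mathcal E(z,z')$ is at most $(1+\delta)$ times the other, plus $C\tau/\delta$. Here $C$ depends only on $H$, the dimension and the bound.*

*(b) If $d(z,\tilde z)\le\theta\tau$ and $d(z',\tilde z')\le\theta\tau$, then $J(\tilde z,\tilde z')\le(1+\delta)J(z,z')+\delta\tau$.*

*(c) If $z=z_0,\dots,z_m=z'$ have time increments at least $1/\theta$, then $J(z,z')\le(1+\delta)\sum J(z_{i-1},z_i)+\delta\tau$.*

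*Proof.* (a) First let the drift be zero, and let $\bar t$ be the midpoint of the time interval. The total increment has $x_2$-component $\sum\sqrt{a_k\varepsilon_k}\,\xi_k$ and $\nu$-component $\sum(\bar t-t_{k+1})\sqrt{a_k\varepsilon_k}\,H\xi_k$. Divide these by $\tau^{1/2}$ and $\tau^{3/2}$. The result is a centered Gaussian vector with covariance $\operatorname{diag}(I,HH^{\mathsf T}/12)+O(\theta)$.

In these coordinates the target has diameter $O(\tau^{-1/2})$ and volume of the order of a negative power of $\tau$. Using (3.3) for the rounding of the endpoints, we get $|J-\mathcal E|\le o(1)(\mathcal E+\tau)$ as $\theta\to0$. By Lemma 1, the drift changes $\sqrt J$ by at most $C\sqrt\tau$.

(b) If $\mathcal E(z,z')\ge\Lambda\tau$, with $\Lambda=\Lambda(\delta)$ large, use (3.3) and part (a) with a smaller $\delta$. Otherwise all the costs below are $O(\tau)$, with constants depending on $\Lambda$. Round the four points to the times of the scheme, and put $l=\theta^{1/3}\tau$.

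First move the endpoints by $O(l)$ without changing their times. The covariance in (a) is, up to a factor $1+O(\theta)$, the controllability Gramian of the linear part of (3.4). So a uniformly bounded control steers that linear recursion from the initial displacement to $0$ during the first $l$ units of time, and from $0$ to the final displacement during the last $l$. Add this solution to $Y$. This moves the starting point and the target as required. It alters the drift by a bounded amount, and only during those two periods. By Lemma 1, $J$ changes by $O(\sqrt{l\tau})$.

Now change a time by $O(\theta\tau)$. The probability that $Z$ moves farther than $l$ during such a period is at most $C\exp(-c\theta^{-1/3}\tau)$, which is negligible compared with $e^{-O(\tau)}$. For a change of the initial time, apply the Markov property at the later of the two times, and then the previous paragraph. For a change of the final time, hitting one target forces $Z$ to be within $3l$ of the other at its time, apart from the negligible event. Cover this region by polynomially many unit balls, and again use the previous paragraph. The total error is $O(\theta^{1/6}\tau+\log\tau)$.

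(c) Apply the Markov property to the event that $Z$ visits the unit ball about each $[z_i]$. Use (b) for the starting points, decreasing $\theta$ if necessary. Q.E.D.

## 4. A Shortest Path Theorem

In this section, every definable object may depend definably on a parameter $\varepsilon\in(0,1)$, which is not displayed. Constants are independent of $\varepsilon$. Closures and dimensions are taken with $\varepsilon$ fixed.

A *$\theta$-grid* is a set $\omega\subset\mathbb R$, unbounded in both directions, whose successive gaps lie in $[1-\theta,1+\theta]$. Let $\Gamma(z,z',\varphi)$ be a definable function, given for $d(z,z')\le d_0$ and $0\le\varphi\le1$, where $d_0\ge1$. A *chain* is a finite sequence of vertices in $\mathbb G$ whose links have length at most $d_0$. The link from $z$ to $z'$ costs $\Gamma(z,z',\operatorname{dist}(t(z),\omega))$. Let $D^\omega(z,z')$ be the infimum of the total costs of chains from $z$ to $z'$. Assume the following.

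**(A4.1)** $d\le\Gamma\le Md$, with $\Gamma=Md$ when $d\le1$, and $\Gamma$ is uniformly Lipschitz in $\varphi$.

**(A4.2)** There are $\mu_0\in[1,2)$ and $C_1$ such that, for all grids $\omega,\omega'$,

$$D^{\omega'}(z,z')\le\mu_0D^\omega(z,z')+C_1|t(z')-t(z)|.$$

The function $D^\omega$ satisfies the triangle inequality. By (G1), $d\le D^\omega\le M_1d$, where $M_1=CM$.

**Theorem 3.** *Assume (A4.1) and (A4.2). For each $\mu>\mu_0$ there are $\theta>0$, $K_0<\infty$ and a definable function $\Delta$ such that, for every $\theta$-grid,*

$$D^\omega\le\Delta\le\mu D^\omega+K_0\quad\text{on }\mathbb G\times\mathbb G.$$

The difficulty is that a good chain can have arbitrarily many links, whereas (D1) permits only boundedly many quantifiers. We first approximate $D^\omega$ away from an exceptional set, and then lower the dimension of that set.

**Majorants.** A *majorant* is a definable $\Delta$ such that $D^\omega\le\Delta\le M_1d$ for all $\theta$-grids with $\theta$ small enough. The minimum of two majorants is a majorant. So is $\Delta^{(m)}$, the infimum of $\sum_{i=1}^m\Delta(z_{i-1},z_i)$ over the intermediate points.

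For $w:\mathbb G\to[0,\infty]$, let $\mathsf P(w,\mu)$ be the following statement. There are a majorant $\Delta$ and constants $\eta\in(0,1]$ and $K_0$ such that, for all $\theta$-grids with $\theta$ small enough,

$$\Delta(z,z')\le\mu D^\omega(z,z')+K_0\quad\text{whenever }d(z,z')\le\eta\,w(z).$$

**Bounded distances.** Given $N_0$, define

$$F(z,z',\varphi)=D^{\,t(z)+\varphi+\mathbb Z}(z,z'),\qquad d(z,z')\le N_0,\quad|\varphi|\le1.$$

Two successive links of total length at most $1$ can be merged without raising the cost. So only chains with boundedly many links matter, and they stay within a bounded distance of $z$. Hence $F$ is definable. It is Lipschitz in $\varphi$ and $M_1$-Lipschitz in $z'$. For small $\theta$, (A4.1) gives

$$|D^\omega(z,z')-F(z,z',\varphi)|\le1\quad\text{if }t(z)+\varphi\in\omega.\tag{4.1}$$

Thus $F^+=\min(M_1d,\ 1+\sup_\varphi F)$, extended by $M_1d$ where $d>N_0$, is a majorant.

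**The induction step.** Let $\chi$ be a finite definable partition of a set $W\subset\mathbb G$ into *classes*. Let $w_j^\chi(z)$ be the $(j+1)$st smallest of the distances from $z$ to the classes. It is infinite if there are at most $j$ nonempty classes, and is otherwise $1$-Lipschitz. The open ball of radius $w_j^\chi(z)$ about $z$ meets at most $j$ classes.

**Lemma 4.** *Let $\mu_0\le\mu<\mu'\le2$. If $\mathsf P(w_j^\chi,\mu)$ holds, then $\mathsf P(w_{j+1}^{\chi'},\mu')$ holds for some finite definable refinement $\chi'$ of $\chi$.*

*Proof.* Write $w=w_j^\chi$, and take $\Delta,\eta,K_0$ from the hypothesis. Fix a small $\delta>0$. In this proof, $C$ depends only on $\mathbb G$, $M_1$ and $C_1$. Put $N_1=\lceil12/(\eta\delta^2)\rceil+1$. Choose $N\ge N_1K_0$ so large that every link costs at most $\eta\delta N$. A further lower bound on $N$, depending only on $\delta$ and $\chi$, appears in Step 3. Put

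$$N_0=7N/\delta^2,\qquad\tilde w=w+N,\qquad\Delta_1=\big(\min(\Delta,F^+)\big)^{(N_1+2)}.$$

*Step 1. The refinement and a new majorant.* Choose a finite $\delta$-net $\mathcal N$ in $\{e:|e|\le1\}$. Put $N_2=|\mathcal N|(\lceil1/\delta\rceil+1)$ and $\kappa=\delta/(12N_2)$.

For $e\in\mathcal N$, an *$e$-step of size $\ell\ge1$* is a pair $q,q'$ in the same $\chi$-class with

$$\Delta_1(q,q')\le\ell,\qquad|\pi(q^{-1}q')-\ell e|\le\delta\ell.$$

Let $\ell_e(q)\in[1,\infty]$ be the infimum of the sizes of the $e$-steps from $q$. Call $q$ *$e$-flat* if $\ell_e(q)<\infty$ and no point $q'$ of its class satisfies both $d(q,q')\le\ell_e(q)/\kappa$ and $\ell_e(q')\le\ell_e(q)/2$.

Choose also a finite $1$-net of points $g$ in $\{\|g\|\le N_0\}$, and a finite net of values $\varphi$, so fine that rounding $\varphi$ changes $F$ by at most $1$. The refinement $\chi'$ records the following data about $q\in W$:

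1. for each $e$, whether $q$ is $e$-flat;
2. for each $g$ and $\varphi$ in the nets, the integer part of $F(q,qg,\varphi)$;
3. for each $g$ in the net, whether $qg$ is at distance less than $2$ from the $\chi$-class of $q$.

This is a finite definable partition. Write $w'=w_{j+1}^{\chi'}$.

A *word* is a list of at most $N_2$ pairs $(e_a,u_a)\in\mathcal N\times(0,\infty)$. Its length is $u=\sum u_a$, and its product is $g^*=\prod\exp(u_ae_a)$. Call it *available* at $q\in W$ if $\ell_{e_a}<\delta u/N_2$, for each $a$, at all points of the $\chi$-class of $q$ within distance $2u$ of $q$.

Given an available word, start at $q$ and take $e_1$-steps of size less than $\delta u/N_2$ until their total size reaches $u_1$. Continue with $e_2$, and so on. The procedure ends, since sizes are at least $1$. The total size is at most $(1+\delta)u$, so it stays within $2u$ of $q$. By (G3), it ends within $C\sqrt\delta\,u$ of $qg^*$. Therefore

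$$\Delta_2(z,z')=\min\Big\{M_1d(z,z'),\ \inf\big[M_1d(z,q)+(1+C\sqrt\delta)u+M_1d(qg^*,z')\big]\Big\}$$

is a majorant. The infimum is over all $q$ and all words available at $q$.

Steps 2–4 prove the following claim, for a sufficiently small $\sigma\in(0,\delta)$. *If a chain from $z$ to $z'$ has cost $s$, if $\tilde w\le\sigma s$ at all its vertices, and if $w'(z)\ge10s$, then*

$$\Delta_2(z,z')\le(\mu+C\sqrt\delta)s.\tag{4.2}$$

Let $B$ be the open ball of radius $10s$ about $z$. It meets at most $j+1$ classes of $\chi'$. On the other hand, each vertex $v$ is within distance $\tilde w(v)$ of points from $j+1$ classes of $\chi$. So exactly $j+1$ classes of $\chi$ meet $B$, and none of them is split by $\chi'$ inside $B$. Fix one of them, $W^*$. Then the data 1–3 are constant on $W^*\cap B$, and each vertex $v$ is within $\tilde w(v)$ of a point $p(v)\in W^*$.

*Step 2. Cutting the chain.* Mark the two ends of the chain. Among the vertices of the links not yet assigned to a piece, choose one where $\tilde w$ is largest, and call this value $\bar w$. Proceed from it along unassigned links, in each direction where this is possible. Stop at the first vertex which is already marked, or has $\tilde w\le2\delta\bar w$, or is at cost at least $\bar w/\delta$ from the chosen vertex. Mark the stopping vertices. The links traversed form a *piece*. Repeat until all links are assigned.

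On a piece, $\delta\bar w\le\tilde w\le\bar w$, and its cost is at most $3\bar w/\delta$. At a newly marked vertex, $\tilde w$ is at most $4\delta$ times the cost traversed to reach it. This is clear for the third stopping rule. For the second, $\tilde w$ has dropped by at least $\bar w/2$, and cost dominates distance.

Let $z_0,z_1,\dots$ be the marked vertices in order. Let $k_i$ be the cost of the piece from $z_{i-1}$ to $z_i$, and put $m_i=\tilde w(z_{i-1})+\tilde w(z_i)$. Then

$$m_i\ge2N,\qquad\sum k_i=s,\qquad\sum m_i\le12\delta s.\tag{4.3}$$

*Step 3. Moving each piece onto $W^*$.* We show that for each $i$ there are $q,q'\in W^*$, within $2s$ of $z$, with

$$\Delta_1(q,q')\le\mu k_i+Cm_i,\qquad|\pi(q^{-1}q')-\pi(z_{i-1}^{-1}z_i)|\le Cm_i.\tag{4.4}$$

Put $p=p(z_{i-1})$ and $p'=p(z_i)$.

Suppose first that $\delta\bar w\ge2N$. Then $w\ge\delta\bar w/2$ on the piece. Split it into at most $N_1$ parts, each of cost at most $\eta\delta\bar w/2$. The hypothesis applies to each part, so

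$$\Delta_1(p,p')\le\mu k_i+N_1K_0+M_1m_i.$$

Thus $(q,q')=(p,p')$ works.

Now suppose that $\delta\bar w<2N$. Then $d(p,p')\le N_0$ and $D^\omega(p,p')\le k_i+M_1m_i$. If $|t(p')-t(p)|\le N$, then (A4.2) gives $F^+(p,p')\le\mu_0D^\omega(p,p')+CN$, and again $(p,p')$ works.

In the remaining case $|t(p')-t(p)|>N$, and we must remove the dependence on the position of the grid. Choose $g$ in the net with $d(pg,p')\le1$. By (4.1) and the constancy of the data 2 and 3, there is a $\varphi$ such that

$$F(q,qg,\varphi)\le D^\omega(p,p')+C,\qquad d(qg,W^*)<2,\qquad\text{for all }q\in W^*\cap B.\tag{4.5}$$

By (D2), the intersection of a $\chi$-class with a ball has at most $n_1$ components, for some $n_1$. Starting at $p$, use the second part of (4.5) $n_1$ times. This gives $n_1+1$ points of $W^*$, with times at least $N/2$ apart, in the ball $B'$ of radius $2n_1N_0$ about $p$. Since $N\le\sigma s$, all points used in this step are within $2s$ of $z$ when $\sigma$ is small. Two of the $n_1+1$ points lie in one component of $W^*\cap B'$. So $t(W^*\cap B')$ contains an interval of length $N/2$.

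Cover $B'$ by $n_2$ balls of radius $\delta^2N$. By dilation, $n_2$ does not depend on $N$. For each such ball $B''$, the set $t(W^*\cap B'')$ is a union of at most $n_1$ intervals. If $N>2n_1n_2$, one of these intervals has length greater than $1$. Fix the corresponding $B''$ and a point $q\in W^*\cap B''$.

For any translate $\omega'$ of $\mathbb Z$, there is now a $\tilde q\in W^*\cap B''$ with $t(\tilde q)+\varphi\in\omega'$. We have $d(q,\tilde q)\le2\delta^2N$, and (G2) gives $d(qg,\tilde qg)\le CN$. Hence (4.5), applied at $\tilde q$, yields

$$D^{\omega'}(q,qg)\le D^\omega(p,p')+CN.$$

Since $\omega'$ is arbitrary, a bound of the same form holds for $F^+(q,qg)$. Take $q'\in W^*$ within distance $2$ of $qg$. This proves (4.4).

*Step 4. Repeating the steps.* Put $\ell_i=\mu k_i+Cm_i$. By (4.4), the pair $q,q'$ is an $e_i$-step of size $\ell_i$, for some $e_i\in\mathcal N$. Moreover,

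$$\ell_i\le C\sigma s/\delta,\qquad s\le u:=\sum\ell_i\le(\mu+C\delta)s\le3s.$$

Fix $i$ and write $e=e_i$. If $q$ is not $e$-flat, move to a point of $W^*$ which violates flatness, and repeat. Each move at least halves $\ell_e$, and $\ell_e\ge1$. So we reach an $e$-flat point after a total distance of at most $2\ell_i/\kappa\le s$. That point is in $B$. Therefore *every* point $q''\in W^*\cap B$ is $e$-flat. Comparing $q''$ with $q$ gives, for small $\sigma$,

$$\ell_e(q'')<\max\{\kappa\,d(q'',q),\ 2\ell_i\}\le\delta s/N_2.\tag{4.6}$$

Divide the list $(e_i,\ell_i)$ into consecutive groups of total size between $\delta u$ and $2\delta u$; the last may be smaller. Within each group, combine the terms with the same direction. The result is a word of length $u$. By (4.6), it is available at $p(z)$. By (4.3) and (4.4), its polygon stays within $C\delta s$ of the polygon of the original chain. So (G3) and (G2) give $d(p(z)g^*,z')\le C\sqrt\delta\,s$. This proves (4.2).

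*Step 5. General chains.* Let $1\le d(z,z')\le w'(z)/(22M_1)$. Take a chain of cost $s^*\le D^\omega(z,z')+1$. Then $s^*\le2M_1d(z,z')$, so $w'\ge10s^*$ along the chain.

Fix $0<\zeta<\min(\delta,\eta\sigma/10)$ and an integer $I\ge8/(\sigma\delta)$. We may assume that $N\le\sigma\zeta^Is^*/4$, because bounded distances are absorbed by the additive constant in $\mathsf P$. For $s=\zeta^is^*$, $1\le i\le I$, the layers

$$\{\sigma s/2\le\tilde w\le5s/\eta\}$$

are disjoint. Choose $s$ so that the links with both ends in its layer have total cost at most $s^*/I$.

Cut the chain into segments with costs in $[s,2s]$, and a remainder of cost less than $s$. If a segment starts where $w\ge2s/\eta$, the hypothesis applies to it. If $\tilde w\le\sigma s$ throughout a segment, (4.2) applies.

On any other segment, $\tilde w\le5s/\eta$ everywhere and $\tilde w>\sigma s$ somewhere. Such a segment therefore has links of total cost at least $\sigma s/4$ in the layer. These segments have total cost at most $8s^*/(I\sigma)\le\delta s^*$. For them and for the remainder, use the bound $M_1d$.

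There are at most $m=\lceil\zeta^{-I}\rceil+1$ segments, and we obtain

$$\big(\min(\Delta,\Delta_2)\big)^{(m)}(z,z')\le(\mu+C\sqrt\delta)s^*+mK_0.$$

It remains only to choose $\delta$ with $\mu+C\sqrt\delta\le\mu'$. Q.E.D.

*Proof of Theorem 3.* The statement $\mathsf P(d(\cdot,W),\mu_0)$ is trivial for $W=\mathbb G$. Suppose that $\mathsf P(d(\cdot,W),\mu_1)$ holds for some definable $W$, and let $\mu_0\le\mu_1<\mu_2<2$.

Let $n_0$ bound the number of components of the intersection of $W$ with a ball. Starting with the trivial partition, apply Lemma 4 $n_0$ times. This gives $\mathsf P(w_{n_0}^\chi,\mu_2)$ for some partition $\chi=\{W_i\}$. Put

$$W'=\bigcup_i(\overline{W_i}\setminus W_i).$$

If a ball $B$ misses $W'$, then each $W_i\cap B$ is closed in $W\cap B$. Each component of $W\cap B$ then lies in one class, so $B$ meets at most $n_0$ classes. Hence $w_{n_0}^\chi\ge d(\cdot,W')$, and $\mathsf P(d(\cdot,W'),\mu_2)$ holds.

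By (D3), passing from $W$ to $W'$ lowers the dimension. After $\dim\mathbb G+1$ rounds, the set is empty and the distance to it is infinite. The increase of the factor in each round is as small as we wish. Q.E.D.

## 5. Large Deviations Estimates for (1.1) and (1.2)

**The cost of one block.** Fix a drift $\beta(y)$ in $\mathcal B$, and use the dilated units of Section 3.

**Lemma 5.** *Given $\delta$ and $\Lambda$, the following holds for each sufficiently large integer $K$. There are $\theta_0>0$ and a definable function $\Gamma_0(\varepsilon,z,g)\ge0$, with finitely many values, such that*

$$|J(z,zg)-\Gamma_0(\varepsilon,z,g)|\le\delta K$$

*for every $(1,\theta_0)$-scheme, whenever $t(g)=K$, $\|g\|\le\Lambda K$, and $t(z)$ is within $\theta_0$ of a time of the scheme.*

*Proof.* Translate $z$ to the identity. The drift becomes $\alpha(t,y)=\beta(\varepsilon\circ(z\cdot(t,y)))$. These functions form a definable family which does not depend on $K$.

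Start the scheme at a time within $\theta_0$ of $0$, with $Y$ uniform on the unit ball. Stop it at a time within $(K+1)\theta_0$ of $K$. Round the spatial part of $g$ to a fixed finite $1$-net, and let $p$ be the probability of ending in the unit ball about this point. By Lemma 2, for large $K$ and small $\theta_0$,

$$|J(z,zg)+\log p|\le\delta K/2,\qquad p\ge e^{-C(\Lambda)K}.$$

Without drift, each step is a volume preserving shear followed by the addition of independent noise. So the laws of the $Y_k$ have uniformly bounded densities, and they are tight for fixed $K$. By Lemma 1, we get the following for all drifts with the given bound.

(*) $P\{Y_k\in U\}$ is uniformly small if $\varrho$ is large and $U\cap\{|y|\le\varrho\}$ has small volume.

Fix a large $\varrho$ and then a small $\eta$. Take a finite set which meets every Euclidean ball of radius $\eta$ centered in $\{|y|\le\varrho\}$. The *pattern* of a slice $\alpha(t,\cdot)$ is its restriction to this set. Two slices with the same pattern agree on $\{|y|\le\varrho\}$, except within $\eta$ of their discontinuities. For each pattern, mollify one such slice at scale $\eta$, and call the result the *representative*. It is Lipschitz. By (D5), it agrees on $\{|y|\le\varrho\}$ with every slice of that pattern, outside a set of volume $O_\varrho(\eta)$.

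We now replace the drift by representatives.

*Type II.* By (D2), the pattern changes a bounded number of times as $t$ varies. Take a fine partition of $[-1,K+1]$, and use on each interval the representative belonging to its left end. When $\theta_0$ is small, (*) shows that the relative entropy

$$\tfrac12E\sum a_k|\text{change of drift}|^2/\varepsilon_k$$

is as small as we wish. By Pinsker's inequality, so is the change in $p$.

*Type I.* At step $k$, use the representative of $\alpha(k,\cdot)$. The actual time of that step is within $\theta'=(K+1)\theta_0$ of $k$, so we must allow for abrupt changes in time. Put

$$U_t=\{y:|y|\le\varrho,\ \alpha(\cdot,y)\text{ is not constant on }[t-\theta',t+\theta']\}.$$

By (D2) and Fubini's theorem, $\int\operatorname{vol}(U_t)\,dt=O_\varrho(\theta')$. Let $\mathcal T$ be the set of $t$ for which $U_t$ contains a Euclidean ball of radius $\eta$. Apply (D2) with $\varrho,\eta,\theta'$ included among the parameters. Then $\mathcal T$ has at most $n_3$ components, where $n_3$ is independent of these parameters and of $K$. For small $\theta'$, its measure is less than $1$, so it contains at most $n_3$ integers.

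By Lemma 1, replacing the drift at those steps changes $\log p$ by $O_\Lambda(\sqrt K)$. At every other integer $k$, the set $U_k$ lies within $\eta$ of its boundary, and so has volume $O_\varrho(\eta)$. By (*), replacing the drift at all these other steps changes $p$ as little as we wish.

For either type, the new drift belongs to a finite list, and its choice depends definably on $(\varepsilon,z)$. For each drift in the list, the terminal law converges weakly as the tolerance of the scheme and of its starting time tends to zero. The limit comes from the unit step recursion for type I, and from a stochastic differential equation with Lipschitz drift for type II. It is absolutely continuous, by (*). So the probabilities of the finitely many targets converge. Let $\Gamma_0$ be minus the logarithm of the limit, and decrease $\theta_0$ if necessary. Q.E.D.

**Convergence of the transition costs.** The next theorem is stated in the original units.

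**Theorem 6.** *Let $\beta\in\mathcal B$. There is a function $A_\beta(z,z')$, defined for $\tau=t(z')-t(z)>0$, with the following property. For each $\delta>0$ there is a $\theta>0$ such that, for all $z,z'$,*

$$\limsup_{\varepsilon\to0}\ \sup|J_\varepsilon(\tilde z,\tilde z')-A_\beta(z,z')|\le\delta\,(\mathcal E(z,z')+\tau).\tag{5.1}$$

*The supremum is over all $(\varepsilon,\theta)$-schemes of the given type, and all $\tilde z,\tilde z'$ within $\theta\tau$ of $z,z'$.*

*Proof.* It suffices to find, for each $\delta$ and $\Lambda_0$, a $\theta$ and a definable $\Phi$ such that

$$|J_\varepsilon(z,z')-\Phi(\varepsilon,z,z')|\le C\delta\tau\quad\text{if }\mathcal E(z,z')\le\Lambda_0\tau,\ \varepsilon\le\theta\tau,\tag{5.2}$$

for all $(\varepsilon,\theta)$-schemes. Here $C$ may depend on $\Lambda_0$, but not on $\delta$. Indeed, $\Phi$ has a limit as $\varepsilon\to0$, by (D4). Since $\delta$ is arbitrary, $J_\varepsilon(z,z')$ then has a limit $A_\beta(z,z')$ as $\varepsilon,\theta\to0$. The bound (5.1) follows from (5.2) when $\mathcal E/\tau$ is bounded, and from Lemma 2(a) when it is large. Lemma 2(b) allows the endpoints to be moved.

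To prove (5.2), return to the dilated units. Let $\theta_1\le\delta$ be small enough for Lemma 2. We choose $M$, $\Lambda$ and $K$ large, in that order, and then $\theta$ small. Take $\Gamma_0,\theta_0$ from Lemma 5. Let $\omega$ be the set of all times of the scheme for type I. For type II, let it consist of the last time of the scheme at or before each integer. In both cases $\omega$ is a $\theta$-grid.

*The link costs.* For $g=z^{-1}z'$ with $t(g)=K$ and $\|g\|\le\Lambda K$, put

$$\Gamma_1=\Gamma_0+C_0K+\min(1,\varphi/\theta_0)\,(\delta\Gamma_0+C_\delta K).$$

For other $g$, put $\Gamma_1=\infty$. Let $\Gamma=\min(\Gamma_1,Md)$ and $d_0=\Lambda K$. Call a link a *block* if its cost is $\Gamma_1$, and a *jump* otherwise.

Every $t(z)$ is a time of some scheme. Hence $\Gamma_0$ obeys the bounds of Lemma 2(a), up to $\delta K$. By (3.2), we can choose $C_0$, independent of $\delta,M,\Lambda,K$, so that $\Gamma_1\ge d$. We can also choose $C_\delta$, independent of $M,\Lambda,K$, so that every block satisfies

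$$J+C_0K\le\Gamma_1+\delta K.\tag{5.3}$$

Here we use Lemma 5 if $\varphi\le\theta_0$, and Lemma 2(a) twice if $\varphi>\theta_0$.

Condition (A4.1) holds. In a chain of cost $s$, the blocks have total duration at most $|t(z')-t(z)|+s/M$. So (A4.2) holds with $\mu_0=1+2\delta$, provided that $M\ge C_\delta/\delta$. By Theorem 3, (5.2) will follow once we show that

$$|D^\omega(z,z')-C_0\tau-J(z,z')|\le C\delta\tau.\tag{5.4}$$

Note that $J(z,z')\le C\tau$.

*Upper bound for $D^\omega$.* Observe the process at every $K$th time of $\omega$. By Lemma 2(b), we may move $z,z'$ by $O(K)$ to such times. Cover each intermediate time slice by unit balls centered on a lattice. The Markov property and Lemma 2(b) give

$$e^{-J(z,z')}\le\sum_{z_1,\dots,z_{m-1}}\ \prod_{i=1}^m\exp\{-(1-\delta)J(z_{i-1},z_i)+2\delta K\}.$$

Since $J\ge\mathcal E/2-CK$ for these pairs, we have $\sum_{z_i}e^{-\delta J(z_{i-1},z_i)}\le e^{C\delta K}$ for large $K$. So some sequence of centers satisfies

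$$\sum J(z_{i-1},z_i)\le J(z,z')+C\delta\tau.$$

Write each increment as an element $g$ of duration exactly $K$, followed by a jump of length at most $K\theta$. Lemma 2(b) controls the resulting change in $J$. If $\|g\|\le\Lambda K$, then $g$ is a link with $\varphi=0$, and it costs at most $J+(C_0+\delta)K$. If $\|g\|>\Lambda K$ and $\Lambda$ is large, then (3.2) gives $J\ge M_1\|g\|$, which bounds $D^\omega$ for this pair. Summing proves one half of (5.4). In particular, $D^\omega\le C\tau$ with $C$ independent of $M$.

*Lower bound for $D^\omega$.* Take a chain of cost at most $D^\omega+1$. Write its increment as $f_0g_1f_1\cdots g_mf_m$, where the $g_i$ are blocks and the $f_i$ are products of jumps. Let $J_i$ be the transition cost of the $i$th block. Then

$$\sum\|f_i\|\le C\tau/M,\qquad|mK-\tau|\le C\tau/M,\qquad\sum\mathcal E(g_i)\le C\tau.$$

Starting with $g_1$, repeatedly take the shortest run $g_if_i\cdots g_jf_j$ for which

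$$\|f_i\|+\dots+\|f_j\|\le\theta_1(j-i+1)K.$$

If a run has more than one block, minimality shows that the left side exceeds half of the right side. So the blocks in such runs, and in a possible unfinished last run, have total duration at most $C\tau/(M\theta_1)$.

By (3.2) and the Cauchy–Schwarz inequality, the unfinished run has norm at most $C\tau(M\theta_1)^{-1/2}$. For large $M$, Lemma 2(b) lets us discard this run and $f_0$, with error $C\delta\tau$.

A run with one block has transition cost at most $(1+\delta)J_i+\delta K$, by Lemma 2(b). For a longer run, use Lemma 2(a), then (3.3), then Lemma 2(a) again. Its transition cost is at most $(1+C\delta)\sum J_i$ plus $C/\delta$ times its duration. Join the runs by Lemma 2(c). For $M$ large, and using (5.3),

$$J(z,z')\le\sum J_i+C\delta\tau\le D^\omega(z,z')-C_0\tau+C\delta\tau.$$

This proves (5.4). Q.E.D.

**The Lagrangian.** By Lemma 2, $A_\beta$ is continuous, satisfies the triangle inequality, and obeys the bounds (a) and (b) of that lemma for all $\tau>0$. It is unchanged when both times are shifted by the same amount. Define

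$$L_\beta(y,v)=\limsup_{\tau\downarrow0}\frac1\tau A_\beta\big(z,\ z\exp(\tau,\tau v)\big),\qquad z=(0,y).\tag{5.5}$$

This is a Borel function. For a constant drift $\beta\equiv u$, the Gaussian computation in Lemma 2 gives $L_\beta=|v-u|^2/2$.

Call $\psi=(\psi_1,\psi_2)$ *admissible* if it is absolutely continuous, $\dot\psi_1=H\psi_2$, and $\dot\psi_2\in L^2$. For an interval $I=[s,t]$, let $A(I)$ and $\mathcal E(I)$ be the values of $A_\beta$ and $\mathcal E$ at the pair $(s,\psi(s))$, $(t,\psi(t))$.

**Lemma 7.** *(a) For $\beta,\beta'\in\mathcal B$ and any neighborhood $U$ of $y$,*

$$\big|L_\beta(y,v)^{1/2}-L_{\beta'}(y,v)^{1/2}\big|\le2^{-1/2}\sup_U|\beta-\beta'|.$$

*(b) If $\psi$ is admissible, then for almost every $t$, $A(I)/|I|\to L_\beta(\psi(t),\dot\psi_2(t))$ as the interval $I\ni t$ shrinks to $t$.*

*Proof.* (a) We may take $U$ open. Use Lemma 1 to compare $\beta$ with the drift which equals $\beta'$ on $U$ and $\beta$ elsewhere. This drift and $\beta'$ generate the same process until it leaves $U$. For small $\tau$, an exit before time $\tau$ has probability at most $Ce^{-c/(\varepsilon\tau)}$. This is negligible compared with the probabilities used in (5.5), which are at least $e^{-C\tau/\varepsilon}$.

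(b) We use the classical differentiation argument for interval functions. The function $A(I)$ is subadditive, and $A(I)\le C\int_I(1+|\dot\psi_2|^2)$. Let $\bar A(I)$ be the supremum of its sums over partitions of $I$. Then $\bar A$ is additive and absolutely continuous. The defect $\bar A-A$ is nonnegative and superadditive.

For each $\eta>0$, some partition has total defect less than $\eta$. Any disjoint intervals contained in its cells also have total defect less than $\eta$. Consider the points which lie in arbitrarily short intervals $I$ with defect greater than $\delta|I|$. By Vitali's covering theorem, they have outer measure at most $\eta/\delta$. Hence $A(I)/|I|$ converges almost everywhere to the density of $\bar A$.

If $\psi_2$ is differentiable at $t$, then $(t+\tau,\psi(t+\tau))$ is within $d$-distance $o(\tau)$ of $(t,\psi(t))\exp(\tau,\tau\dot\psi_2(t))$. The bound of Lemma 2(b) for $A_\beta$ now identifies the limit. Q.E.D.

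For $x=(x_0,y)$, define

$$L(x,v)=\lim_jL_{\beta_j}(y,v),\tag{5.6}$$

where $\beta_j\in\mathcal B$ and $\beta_j\to b_2(x_0,\cdot)$ uniformly near $y$. By Lemma 7(a), the limit exists and does not depend on the sequence, and that inequality extends to tame drifts. Comparison with constant drifts shows that $L(x,v)=|v-b_2(x)|^2/2$ at continuity points. It also shows that, on bounded sets of $x$,

$$|v|^2/4-C\le L(x,v)\le|v|^2+C.\tag{5.7}$$

Let $C_x[0,T]$ be the space of continuous paths starting at $x$, with the uniform norm.

**Theorem 8.** *Assume (A1.1) and (A1.2). Define $L$ by (5.5) and (5.6), using type I for (1.1) and type II for (1.2). Define $S$ by (1.4) and the convention following it. Then $S(T,\cdot)$ has compact level sets, and for every $x$, $T>0$ and Borel set $\mathcal A\subset C_x[0,T]$,*

$$-\inf_{\mathcal A^\circ}S(T,\cdot)\le\liminf_n\lambda_n\log P_x\{x^n\in\mathcal A\}\le\limsup_n\lambda_n\log P_x\{x^n\in\mathcal A\}\le-\inf_{\overline{\mathcal A}}S(T,\cdot).$$

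*Proof.* At interpolated time $s$, the noise level $a_k/c_k^2$ is $\lambda_n(h(s)+o(1))$, uniformly on $[0,T]$. This holds because $k/n\to1$ if $\rho<1$, and $k/n\to e^s$ if $\rho=1$.

The interpolated Gaussian noise sums are exponentially tight, by Schilder's theorem and a time change. Linear growth, Gronwall's inequality and the Arzelà–Ascoli theorem transfer this property to $x^n$.

*Step 1.* Let $x_0$ be absent. Let the drift equal a member of $\mathcal B$ on each interval of a dyadic partition of $[0,T]$, with the switching times rounded down to interpolation points.

By exponential tightness, every subsequence has a further subsequence which satisfies a large deviation principle, with a rate $\hat S$ having compact level sets [18, Lemma 4.1.23]. We must identify $\hat S$.

Let $T_i=iT2^{-j}$ and $I_i=[T_i,T_{i+1}]$. The vector $(x^n(T_i))_i$ has rate

$$\hat S_j(\psi)=\inf\{\hat S(\psi'):\psi'(T_i)=\psi(T_i)\text{ for all }i\}.$$

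By compactness of the level sets, $\hat S_j(\psi)\uparrow\hat S(\psi)$. By exponential tightness, rounding the $T_i$ to interpolation points does not change this rate.

For large $n$, the recursion on $I_i$ is part of an $(\varepsilon,\theta_j)$-scheme, where $\varepsilon=\lambda_nh(T_i)$ and $\theta_j\to0$. Apply the Markov property to the event that the path is near $\psi(T_i)$ at each rounded time. Each small neighborhood contains a $d$-ball of radius $\varepsilon$ in its time slice, and is covered by polynomially many. So Theorem 6 gives numbers $\delta_j\to0$ such that

$$\Big|\hat S_j(\psi)-\sum_i\frac{A(I_i)}{h(T_i)}\Big|\le\delta_j\sum_i(\mathcal E(I_i)+|I_i|).\tag{5.8}$$

If $\psi$ is admissible, then $\mathcal E(I_i)\le\frac12\int_{I_i}|\dot\psi_2|^2$. So the right side of (5.8) tends to zero. The step functions with values $A(I_i)/|I_i|$ are uniformly integrable. By Lemma 7(b), the sums in (5.8) converge to the integral (1.4), with the appropriate $L_\beta$ on each interval.

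If $\psi$ is not admissible, the increasing sequence $\sum_i\mathcal E(I_i)$ tends to infinity. Otherwise, the minimum energy controls through the points $\psi(T_i)$ would have a weak limit point in $L^2$, and this would generate $\psi$. Since $A(I)\ge\mathcal E(I)/2-C|I|$, (5.8) gives $\hat S(\psi)=\infty$. All subsequential rates therefore agree with the claimed one.

*Step 2.* In the general case, write $x^n=(x_0^n,y^n)$ and $\phi=(\phi_0,\psi)$. By exponential tightness, it suffices to prove the following local statement [18, Theorem 4.1.11 and Lemma 1.2.18]. The upper and lower limits in $n$ of

$$-\lambda_n\log P_x\{\|x^n-\phi\|_\infty<\eta\}$$

both tend to $S(T,\phi)$ as $\eta\to0$.

If $\phi_0$ does not solve $\dot\phi_0=b_0(\phi)$, this probability is zero for small $\eta$ and large $n$. Suppose that it does. By Gronwall's inequality, for large $n$, $x_0^n$ stays within $C\eta$ of $\phi_0$ as long as $y^n$ stays within $\eta$ of $\psi$. So we may use the event $\{\|y^n-\psi\|_\infty<\eta\}$ instead.

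Given $\delta$, (A1.2) provides a drift as in Step 1 which is within $\delta$ of $b_2(\phi_0(s),\cdot)$, for all $s$, on a ball containing a neighborhood of the range of $\psi$. For small $\eta$ and large $n$, the true drift of $y^n$ is within $2\delta$ of this one until the path leaves the $\eta$-tube. Replace the true drift by the approximating one after that time. This does not affect the probability of staying in the tube.

By Lemma 1, the square roots of the two normalized logarithmic costs of this event differ by at most $C\delta$. By Lemma 7(a) and Minkowski's inequality, the two actions are both infinite, or their square roots differ by at most $C\delta$. Apply Step 1, and let $n\to\infty$, $\eta\to0$ and $\delta\to0$, in that order. Q.E.D.

## 6. Escape Time Formulas

Let $G$ be an open set, and put $\tau_G^n=\inf\{t:x^n(t)\notin G\}$. For singular noise, the escape formula in [1, Theorem 4] assumes that the minimal action is continuous under enlargement of $G$. In our setting, the following condition suffices.

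**(A6.1)** The component $x_0$ is absent, $G$ is not the whole space, and $G$ is the interior of its closure.

**Theorem 9.** *Under (A1.1), (A1.2) and (A6.1), for $x\in G$ and $T>0$,*

$$\lim_nn^{-(\rho-2\gamma)}\log P_x\{\tau_G^n\le T\}=-V,$$

*where*

$$V=\min\{S(T,\phi):\phi(0)=x,\ \phi(t)\notin G\text{ for some }t\le T\}<\infty.$$

*Proof.* The set of escaping paths is closed, so Theorem 8 gives the upper bound. By controllability and (5.7), $V$ is finite. It is attained because the level sets are compact.

Let $\phi$ be a minimizer, with first exit time $t_0>0$. For small $u>0$, (A6.1) gives a point $y'\notin\overline G$ with $d((t_0,\phi(t_0)),(t_0,y'))\le u$. Add a control on $[t_0-u,t_0]$, bounded independently of $u$, which moves the endpoint to $y'$. By (5.7), the new path has action on $[0,t_0]$ at most

$$V+C\int_{t_0-u}^{t_0}(1+|\dot\phi_2|^2)\,ds.$$

It lies in the open set of paths which are outside $\overline G$ at time $t_0$. Apply the lower bound of Theorem 8 on $[0,t_0]$, and let $u\to0$. Q.E.D.

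## 7. The Values of $L(\cdot,\cdot)$

**7.1 General bounds.** Let $\mathcal K(x)$ be the intersection, over all neighborhoods $U$ of $x$, of the closed convex hulls of $b_2(U)$. Then

$$\tfrac12\operatorname{dist}(v,\mathcal K(x))^2\le L(x,v)\le\tfrac12\max_{u\in\mathcal K(x)}|v-u|^2.\tag{7.1}$$

For the upper bound, use Lemma 7(a) to compare with the constant drift $v$.

For the lower bound, first let $\beta\in\mathcal B$. Suppose that a unit vector $e$ satisfies $e\cdot(v-\beta)\ge l>0$ near $y$. To reach the target in (5.5) without leaving that neighborhood, the noise sum must have $e$-component at least $l\tau-o(1)$. This costs at least $l^2\tau/2$. Leaving the neighborhood is negligible for small $\tau$. Convex separation and (5.6) now give the bound.

In particular, $V>0$ in Theorem 9 if no solution of $\dot\phi_1=H\phi_2$, $\dot\phi_2\in\mathcal K(\phi)$ which starts at $x$ leaves $G$ by time $T$.

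**7.2 Momentum on a ridge.** Let $x_1,x_2$ be scalars, and take $f(x_1)=-\kappa|x_1|$ in (1.3), with $\kappa>0$. Thus $b_2=-x_2+\kappa\operatorname{sgn}x_1$, where $\operatorname{sgn}0=1$. The cost per unit time of resting on the ridge is $L(0,0)$, and (7.1) places it in $[0,\kappa^2/2]$.

**Theorem 10.** *In this example, $L(0,0)=\kappa^2/2$ for (1.2). For (1.1), $L(0,0)\to0$ as $\kappa\to\infty$.*

*Proof.* By Lemma 7(a), we may drop the term $-x_2$. Write $Y_k=(p_k,v_k)$ and $s_k=\operatorname{sgn}p_k$.

*The case (1.2).* By Theorem 6, we may compute $A_\beta$ using $\varepsilon_k=\varepsilon$ and a constant step $a=\tau/m$, where $a/\varepsilon\to0$ as fast as we wish. Start at $0$. Since $p_{k+1}=p_k+av_k$, the sign $s_{k+1}$ is known before $\xi_k$, and $(s_{k+1}-s_k)v_k\ge0$. Summation by parts gives

$$\kappa\sum_{k<m}as_ks_{k+1}+\sqrt{a\varepsilon}\sum_{k<m}s_{k+1}\xi_k=\sum_{k<m}s_{k+1}(v_{k+1}-v_k)\le|v_m|.$$

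The second term on the left is $N(0,\varepsilon\tau)$.

For fixed $\varepsilon$, the probability of a sign change in one step tends to zero as $a\to0$, uniformly over times bounded away from $0$. This is immediate for the driftless Gaussian recursion, and Lemma 1 transfers it to ours. Thus $\sum as_ks_{k+1}\to\tau$ in probability. Choose $a$ so small that this sum is below $\tau-\varepsilon$ with probability at most $e^{-1/\varepsilon^2}$. The event $|v_m|\le\varepsilon$ then has limiting cost at least $\kappa^2\tau/2$. The reverse inequality is in (7.1).

*The case (1.1).* Use constant steps and dilated units. The recursion is

$$p_{k+1}=p_k+v_k,\qquad v_{k+1}=v_k+\kappa s_k+\xi_k.$$

Without noise, it has the periodic orbit $(-1)^k(\kappa/4,-\kappa/2)$. The deviation from this orbit follows the driftless recursion as long as its first coordinate is less than $\kappa/4$ in absolute value.

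Fix a large integer $K$. From any point of the unit ball, the driftless recursion is back in that ball after $K$ steps with probability at least $cK^{-2}$, by the covariance computed in Lemma 2. If $\kappa$ is large enough, it also keeps its first coordinate in $(-\kappa/4,\kappa/4)$ throughout, with joint probability at least $cK^{-2}/2$.

Iterate this bound. The orbit stays a bounded distance from the origin, so Lemma 2(b) takes care of the endpoints. Hence, for all large $\kappa$,

$$L(0,0)\le K^{-1}\log(2K^2/c).$$

The right side tends to zero as $K\to\infty$. Q.E.D.
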